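# OPTIMAL STAGED ROLLOUT UNDER PROTECTED SUBGROUP CONSTRAINTS WHEN THE INCUMBENT MOVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safe policy update must, with high confidence, leave every protected subgroup no worse off than under the incumbent. Once deployed, the update becomes the incumbent, so its safety margin can never be taken back. We determine the cost of this effect when new data come from the deployed policies themselves. In a Gaussian model, at every nondegenerate instance with a binding subgroup constraint, every safe procedure is likely to stop short of the oracle value forever. Over a known horizon $T$, with a small failure probability $\alpha$, the optimal regret has order $(T^2\log(1/\alpha))^{1/3}$, compared with $(T\log(1/\alpha))^{1/2}$ for a fixed incumbent. We characterize the leading constant at every such instance. For procedures without rollback, the constant is explicit in the disagreement probabilities, and the optimal schedule is asymptotically unique: the updated share of the population grows as the **cube** of time. We also find the optimal regret exponent for each fixed number of updates and the optimal rate for each subgroup tolerance.

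## 1 INTRODUCTION

Safe policy improvement deploys a new decision rule only when the data show that it does no worse than the rule in use (Thomas et al., 2015). The DiSPU framework (Anonymous, 2027) imposes this requirement on several protected subgroups at once. It deploys a mixture of the incumbent and a library of candidates. Its safety margins have order $\sqrt{p/n}$, for disagreement probability $p$ and audit size $n$. That analysis covers one update and leaves repeated updating open.

One might expect repetition to remove the cost of these margins. Each deployment yields observations where the candidates disagree with the original policy, and later updates could use them to refine the mixture. But later updates are compared with the policy then in use. A subgroup that received a surplus as insurance against estimation error is now entitled to keep it. If its constraint binds at the optimum, that surplus reduces the overall value permanently.

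Early deployment therefore locks in wide margins, while delay forgoes both the gain and the data needed to narrow them. We ask:

> *How fast should a policy be rolled out if each stage must be safe for every protected subgroup relative to the stage before it, and how much value is lost?*

We answer with a procedure that moves successive slices of the population to the best mixture certifiable at the time. It has moved a fraction $(t/L)^3$ by round $t$, for an explicit ramp length $L$. Our lower bounds rest on the fact that every safe procedure must pay essentially a full confidence radius at every update.

We make three **contributions**. (i) We show that safety margins cause a permanent loss, and we identify the optimal regret, including its constant, at every nondegenerate instance with a binding constraint. (ii) We prove that the cubic schedule is uniquely optimal among procedures without rollback, and among all procedures when the oracle uses the whole library. (iii) We give matching upper and lower bounds for a limited number of updates and for positive tolerances.

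## 2 RELATED WORK

**Safe policy improvement.** Mixture updates go back to Kakade & Langford (2002), and repeated high-confidence improvement to Thomas et al. (2015). Satija et al. (2021), Cho et al. (2025), and Anonymous (2027) certify several constraints together. Hamm & Zhang (2026) compare acceptance tests anchored at the initial state, the current state, and the best level so far. They show that per-update tolerances can accumulate into large losses. We study the opposite effect, the accumulation of margins, whose optimal regret has not to our knowledge been determined.

**Constrained and irreversible exploration.** Regret $\widetilde O(\sqrt T)$ is attainable under a fixed baseline or fixed linear constraints (Wu et al., 2016; Pacchiano et al., 2021). The closest phenomenon to ours is that monotone action sequences raise the regret exponent in continuum-armed bandits (Chen, 2021). There, the monotone quantity is a known scalar action. Here it is an unknown vector of subgroup values, and the loss comes from certifying that it has not decreased.

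**Staged experiments.** Xu et al. (2018) and Li et al. (2023) design phased releases that balance speed against the risk of a harmful change. Our ramp is needed even when the change is already known to be beneficial. Our recursion for few updates parallels that of batched bandits (Perchet et al., 2016). Our lower bounds use the change-of-measure method of Lai & Robbins (1985), and our confidence sets use standard peeling (see Howard et al., 2021).

## 3 PROBLEM SETUP

**Populations and candidate policies.** Covariates lie in a finite set $\mathcal X$ with known probabilities $w(x)>0$. The protected subgroups $G_s\subseteq\mathcal X$, $s\in\mathcal H$, are nonempty and may overlap. Put $G_0=\mathcal X$ and $\mathcal S=\{0\}\cup\mathcal H$. The original incumbent $b$ and the candidates $d_1,\dots,d_M$ are deterministic, and $p_{sj}=P(d_j(X)\ne b(X)\mid X\in G_s)$. A deployment
$$\theta\in\Theta:=\{\theta\in\mathbb R^M:\theta\ge0,\ \mathbf 1^\top\theta\le1\}$$
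uses $d_j$ with probability $\theta_j$ and $b$ otherwise.

Let $\mathcal E$ be the set of pairs $(x,d_j(x))$ with $d_j(x)\neq b(x)$. For $e=(x,a)\in\mathcal E$ and $v\in\mathbb R^M$, define
$$\tau_e=E[Y(a)-Y(b(x))\mid X=x],\qquad q_e(v)=w(x)\sum_jv_j\mathbf 1\{d_j(x)=a\},\qquad c_{se}=\frac{\mathbf 1\{x\in G_s\}}{w(G_s)}.$$
Changing the weights by $v$ changes the value of population $s$ by $D_s(v)=\sum_ec_{se}q_e(v)\tau_e$.

**Sequential deployment.** An initial audit supplies $n_0\ge1$ observations of each pair. Set $\theta_0=0$. In round $t$, a possibly randomized procedure chooses $\theta_t\in\Theta$ from past data and applies it to one new unit. It observes pair $e$ with probability $q_e(\theta_t)$. We write $v_t=\theta_t-\theta_{t-1}$ for the update.

**Assumption 1 (Outcomes).** *Given the covariate and action, outcomes are independent Gaussians with variance one. The mean outcomes under $b$ are known, and $\tau\in\mathbb R^{\mathcal E}$ is unknown.*

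Knowledge of $w$ and of the means under $b$ models an incumbent with a long history.

**Definition 1 (Safe procedure).** *A procedure is safe if, for every $\tau$,*
$$P_\tau\big(D_s(\theta_t)\ge D_s(\theta_{t-1})\text{ for all }s\in\mathcal S\text{ and all }t\big)\ge1-\alpha.$$

**The oracle.** Call $\theta\in\Theta$ *feasible* if $D_s(\theta)\ge0$ for all $s\in\mathcal H$. Let $\theta^*$ maximize $D_0$ over feasible deployments, with value $W^*$. This is the zero-tolerance oracle of Anonymous (2027). Knowing $\tau$, one could reach it in a single update. Define
$$g(\theta)=W^*-D_0(\theta),\qquad R_T=\sum_{t=1}^Tg(\theta_t).$$

**Definition 2 (Regular instance).** *An instance $\tau$ is regular if $W^*>0$, exactly $M$ constraints of the oracle program are active at $\theta^*$, these have linearly independent normals and positive multipliers, and at least one is a subgroup constraint.*

This is ordinary nondegeneracy of a linear program. Regular instances form an open set. On it, the support $\mathcal J$ of $\theta^*$ and the set $\mathcal B$ of binding subgroups are locally constant, and the optimizer and multipliers are continuous. Homogeneity gives $\mathbf 1^\top\theta^*=1$. Duality gives multipliers $\nu_s,r_j>0$ with
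$$g(\theta)=\omega(\theta)+\sum_{s\in\mathcal B}\nu_sD_s(\theta),\qquad \omega(\theta):=W^*(1-\mathbf 1^\top\theta)+\sum_{j\notin\mathcal J}r_j\theta_j.\tag{1}$$
Later updates can reduce $\omega$. Safe updates cannot reduce the second term.

Disagreement enters our results through
$$\Lambda:=\sum_{s\in\mathcal B}\nu_s\sqrt{\frac{\sum_j\theta_j^*p_{sj}}{w(G_s)}}.\tag{2}$$
Linear independence implies that each binding subgroup is affected by some candidate in $\mathcal J$. Hence every summand is positive.

**Assumption 2 (Asymptotic regime).** *With $\ell=\log(1/\alpha)$, as $T\to\infty$ we have $\ell/\log\log T\to\infty$, $n_0/\ell\to\infty$, and $n_0=T^{o(1)}$.*

One example is $\alpha=1/T$ and $n_0=\lceil\log^2T\rceil$. Throughout,
$$m:=(2\ell T^2)^{1/3}.$$
"With high probability" (w.h.p.) means with probability tending to one. Constants may depend on the instance.

## 4 CUBIC ROLLOUT

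Let $n_t=(n_{t,e})_e$ and $\widehat\tau_t$ be the counts and sample means available when $\theta_t$ is chosen. Let $\widehat D_{s,t}$ be the plug-in estimate of $D_s$. With the convention $0/0=0$, define
$$\operatorname{se}_s(v;n)=\Big(\sum_e\frac{c_{se}^2q_e(v)^2}{n_e}\Big)^{1/2}.$$
Write the $k$th observation of pair $e$, less its known baseline mean, as $\tau_e+\xi_{e,k}$. Set
$$Z^2=\sum_e\max_{k\le n_0+T}\frac{(\xi_{e,1}+\dots+\xi_{e,k})^2}{k}.$$
The law of $Z$ is known. Let $\beta$ be the larger of its $(1-\alpha)$-quantile and $\sqrt{2\ell}$. By Cauchy–Schwarz,
$$|\widehat D_{s,t}(v)-D_s(v)|\le Z\operatorname{se}_s(v;n_t)\qquad\text{for all }s,t,v.\tag{3}$$
Call $v$ *certified* in round $t$ if $\widehat D_{s,t}(v)\ge\beta\operatorname{se}_s(v;n_t)$ for all $s\in\mathcal S$. Certified vectors form a closed convex cone. By (3), any procedure that makes only certified updates is safe.

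> **Algorithm 1: Cubic Rollout**
>
> **Input:** audit data, candidate library, horizon $T$, failure level $\alpha$.
>
> 1. Compute plug-in estimates $\widehat W,\widehat\Lambda$ from the audit and set $L=\lceil(4\widehat\Lambda/\widehat W)^{2/3}m\rceil$. If the estimated instance is not regular, set $L=\lceil m\rceil$.
> 2. Set $\lambda_t=\min\{1,(t/L)^3\}$.
> 3. In round $t$, let $\widetilde\theta_t$ maximize $\widehat D_{0,t}$ over the certified points of $\Theta$.
> 4. Deploy $\theta_t=\theta_{t-1}+(\lambda_t-\lambda_{t-1})\widetilde\theta_t$.

Step 3 is a second-order cone program that plays the role of DiSPU's linear program. Step 4 applies its solution only to a new slice of the population, so no candidate's weight ever decreases.

## 5 THEORETICAL ANALYSIS

We first show that margins are unavoidable and permanent. We then identify the optimal regret and schedule, and finally vary the number of updates and the tolerance. Assumption 1 holds throughout, and Assumption 2 holds in all asymptotic statements. Proofs are in Appendix A.

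### 5.1 Safety Margins Are Permanent

**Theorem 1 (Failure to reach the oracle).** *Fix $n_0$ and $\alpha<1/3$. For any procedure that is safe over an infinite horizon and any regular $\tau$,*
$$P_\tau\Big(\sup_tD_0(\theta_t)<W^*\Big)\ge1-3\alpha.$$

Thus a procedure that runs indefinitely has linear regret with probability at least $1-3\alpha$. The next result measures the margins.

**Proposition 1 (Every update pays a confidence radius).** *For any safe procedure and any $\tau$, w.h.p., simultaneously for all $t\le T$ and $s\in\mathcal S$,*
$$D_s(v_t)\ge(1-o(1))\sqrt{2\ell}\,\operatorname{se}_s(v_t;n_t).$$

This holds at each instance, whether or not the procedure uses confidence bounds.

### 5.2 Optimal Regret and the Cubic Law

Define
$$C_{\rm cub}=9\Big(\frac{W^*\Lambda^2}{4}\Big)^{1/3},\qquad L^*=\Big(\frac{4\Lambda}{W^*}\Big)^{2/3}m.$$

**Theorem 2 (Safety and regret of Cubic Rollout).** *Algorithm 1 is safe for every $T$. At every regular instance, w.h.p.,*
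$$R_T\le(C_{\rm cub}+o(1))\,m=(9+o(1))\Big(\tfrac12W^*\Lambda^2\,T^2\log\tfrac1\alpha\Big)^{1/3}.$$

A general procedure may also use other candidates temporarily. A deterministic control problem accounts for this option. A *plan* is a right-continuous step function $\vartheta:[0,\infty)\to\Theta$ with finitely many jumps. It starts at $0$, ends at $\theta^*$, and makes every $D_s(\vartheta(u))$ nondecreasing. Put $\Psi(v;n)=\sum_{s\in\mathcal B}\nu_s\operatorname{se}_s(v;n)$ and
$$F_\varepsilon(\vartheta)=\int_0^\infty g(\vartheta(u))\,du+\sum_{u}\Psi\Big(\vartheta(u)-\vartheta(u-);\ \varepsilon\mathbf 1+\int_0^uq(\vartheta(u'))\,du'\Big),$$
$$C^*=\sup_{\varepsilon>0}\ \inf_{\vartheta}F_\varepsilon(\vartheta).$$

**Theorem 3 (Instance-optimal regret).** *At every regular instance, $0<C^*\le C_{\rm cub}$, and every safe procedure has $R_T\ge(C^*-o(1))m$ w.h.p. Moreover, a single safe procedure attains $R_T\le(C^*+o(1))m$ w.h.p. at every regular instance.*

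Algorithm 1 is therefore rate-optimal at every regular instance. In two natural cases its constant is also optimal, and its schedule is forced.

**Theorem 4 (Cubic law).** *Fix a regular instance and a safe procedure. Suppose that the procedure never lowers a candidate's weight, or that the oracle uses every candidate. Then $R_T\ge(C_{\rm cub}-o(1))m$ w.h.p. If also $R_T\le(C_{\rm cub}+o(1))m$ w.h.p., then*
$$\max_{t\le T}\big\|\theta_t-\min\{1,(t/L^*)^3\}\,\theta^*\big\|\to0\quad\text{in probability}.$$

The instance determines the length of the ramp but not its shape. Along the ramp, each round locks in asymptotically the same loss. One third of the regret comes from waiting and two thirds from locked-in margins.

### 5.3 Few Updates and Positive Tolerance

In the next two theorems, "optimal regret" means that the lower bound holds w.h.p. for every procedure in the class, and the upper bound holds w.h.p. for some procedure in it.

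**Theorem 5 (A fixed number of updates).** *Fix $K\ge1$ and a regular instance. Among safe procedures with at most $K$ nonzero updates, at possibly data-dependent times, the optimal regret is $T^{\gamma_K+o(1)}$, where*
$$\gamma_K=\frac{2^K-1}{3\cdot2^{K-1}-2}.$$

The exponents are $1,\ 3/4,\ 7/10,\ 15/22,\dots$, and they decrease to $2/3$.

Call a procedure *$\Delta$-safe* if, for every $\tau$, with probability at least $1-\alpha$,
$$D_s(\theta_t)\ge0\quad\text{and}\quad D_s(\theta_t)\ge D_s(\theta_i)-\Delta\qquad\text{for all }s\in\mathcal S,\ i<t.$$
The case $\Delta=0$ is Definition 1. The case $\Delta=\infty$ keeps the original incumbent as a fixed baseline.

**Theorem 6 (Positive tolerance).** *At a regular instance, for any $\Delta=\Delta_T\in[0,\infty]$, the optimal regret of $\Delta$-safe procedures has order*
$$\sqrt{T\ell}+\min\{(T^2\ell)^{1/3},\ \ell/\Delta^2\}.$$

The $T^{2/3}$ rate thus persists for tolerances up to order $(\ell/T)^{1/3}$. The fixed-baseline rate returns at tolerances of order $(\ell/T)^{1/4}$.

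## 6 A WORKED EXAMPLE

Take three equally likely covariate values, with effects $-1$, $1$, and $4$ from switching the action. The first two values form the protected subgroup. Candidate $d_1$ switches the first and third values, and $d_2$ switches the second. This instance is regular, with
$$\theta^*=(1/2,1/2),\qquad W^*=\nu_1=2/3,\qquad \Lambda=1/\sqrt3.$$
The oracle uses both candidates, so Theorem 4 covers all safe procedures. The optimal regret is asymptotic to $(81T^2\ell)^{1/3}$, and the ramp lasts about $(24T^2\ell)^{1/3}$ rounds. Halfway through the ramp, only one eighth of the population has been moved.

## 7 CONCLUSION

When each update becomes the next incumbent, margins granted to binding subgroups are permanent. This raises the regret exponent from $1/2$ to $2/3$ and, without rollback, singles out a cubic rollout.

The sharp results are asymptotic, and we report no experiments. They assume finitely many covariate values with known probabilities, Gaussian outcomes, known incumbent means, and a nondegenerate oracle program. When other candidates may be used temporarily, we characterize $C^*$ but give no closed form, and the procedure attaining it comes from a diagonal argument. An efficient procedure for that case remains open.

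## REFERENCES

Anonymous. Disagreement-adaptive safe policy updating under protected subgroup constraints. Under review at *ICLR*, 2027.

Ningyuan Chen. Multi-armed bandit requiring monotone arm sequences. In *NeurIPS*, 2021.

Brian Cho, Ana-Roxana Pop, Ariel Evnine, and Nathan Kallus. SNPL: Simultaneous policy learning and evaluation for safe multi-objective policy improvement. arXiv:2503.12760, 2025.

Jihun Hamm and Yunbei Zhang. TAME: A unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416, 2026.

Steven Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

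Yufan Li, Jialiang Mao, and Iavor Bojinov. Balancing risk and reward: A batched-bandit strategy for automated phased release. In *NeurIPS*, 2023.

Aldo Pacchiano, Mohammad Ghavamzadeh, Peter Bartlett, and Heinrich Jiang. Stochastic bandits with linear constraints. In *AISTATS*, 2021.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

Harsh Satija, Philip Thomas, Joelle Pineau, and Romain Laroche. Multi-objective SPIBB: Seldonian offline policy improvement with safety constraints in finite MDPs. In *NeurIPS*, 2021.

Philip Thomas, Georgios Theocharous, and Mohammad Ghavamzadeh. High confidence policy improvement. In *ICML*, 2015.

Yifan Wu, Roshan Shariff, Tor Lattimore, and Csaba Szepesvári. Conservative bandits. In *ICML*, 2016.

Ya Xu, Weitao Duan, and Shaochen Huang. SQR: Balancing speed, quality and risk in online experiments. In *KDD*, 2018.

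## A DETAILED PROOFS

### A.1 Preliminaries

Vector inequalities are coordinatewise. At a regular instance, the linear part of (1) is
$$-D_0(h)=-W^*\mathbf 1^\top h+\sum_{s\in\mathcal B}\nu_sD_s(h)+\sum_{j\notin\mathcal J}r_jh_j.\tag{4}$$
The $M$ functionals on the right are linearly independent. Hence
$$\|h\|\le-CD_0(h)\quad\text{whenever every term on the right of (4) is nonnegative}.\tag{5}$$
In particular, $\|\theta-\theta^*\|\le Cg(\theta)$ for feasible $\theta$. Fix $c_0>0$ such that
$$\theta\text{ feasible and }g(\theta)\le c_0\quad\Longrightarrow\quad\theta\ge\theta^*/2.\tag{6}$$

The space $\mathcal V=\{h:\mathbf 1^\top h=0,\ h_j=0\text{ for }j\notin\mathcal J\}$ has a basis $(h_s)_{s\in\mathcal B}$ with $D_{s'}(h_s)=\mathbf 1\{s=s'\}$ for $s'\in\mathcal B$.

The function $\Psi(v;n)$ is a seminorm in $v$. It is nonincreasing and homogeneous of degree $-1/2$ in $n$. By (2),
$$\Psi(\theta^*;Nq(\theta^*))=\Lambda/\sqrt N.\tag{7}$$
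We also use $T\sqrt{2\ell}=m^{3/2}$ and write $\bar n_t=n_0\mathbf 1+\sum_{i<t}q(\theta_i)$.

**Lemma 1 (Concentration).** *We have $\beta\sim\sqrt{2\ell}$. There is a sequence $\zeta_T\to0$, independent of $\tau$ and of the procedure, such that the following event holds w.h.p.:*
$$\Omega_T=\{Z\le\zeta_T\beta,\ \ |n_{t,e}/\bar n_{t,e}-1|\le\zeta_T\text{ for all }t,e\}.$$

*Proof.* Fix $\rho>1$, and let $Z_e^2$ be the $e$th summand of $Z^2$. Apply the Gaussian maximal inequality on each block $\rho^i\le k<\rho^{i+1}$. This gives $P(Z_e>z)\le C_\rho(\log T)e^{-z^2/(2\rho)}$, and so $Ee^{Z_e^2/(2\rho^2)}\le C'_\rho\log T$. By independence,
$$P(Z>z)\le(C'_\rho\log T)^{|\mathcal E|}e^{-z^2/(2\rho^2)}.$$
Since $\rho$ is arbitrary and $\log\log T=o(\ell)$, we obtain $\beta\sim\sqrt{2\ell}$ and $Z/\beta\to0$ in probability.

For $|\eta|\le1$ we have $e^\eta-1-\eta\le\eta^2$. Therefore $\exp\{\eta(n_{t,e}-\bar n_{t,e})-\eta^2(\bar n_{t,e}-n_0)\}$ is a supermartingale starting at one. Apply Ville's inequality with $\eta=\pm n_0^{-1/3}$. Except with probability $2\exp(-n_0^{1/3})$, we have $|n_{t,e}-\bar n_{t,e}|\le n_0^{-1/3}\bar n_{t,e}$ for all $t$. □

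### A.2 Proof of Theorem 1

*Proof.* Fix $s\in\mathcal B$ and put $z_t=(c_{se}q_e(\theta_t))_e$, so that $D_s(\theta_t)=\langle z_t,\tau\rangle$. Let $\sigma$ be the first round with $z_t\ne0$, and let $A=\{\sigma<\infty,\ \langle z_\sigma,\tau\rangle=0\}$.

For fixed $h\in\mathbb R^{\mathcal E}$ and $k$, the event $A\cap\{\sigma\le k,\ \langle z_\sigma,h\rangle<0\}$ violates safety under $\tau+\varepsilon h$ for every $\varepsilon>0$. As $\varepsilon\to0$, the law of the audit and the first $k$ rounds converges in total variation to its law under $\tau$. The event therefore has $P_\tau$-probability at most $\alpha$. Letting $k\to\infty$ and averaging over a standard Gaussian $h$ gives $P_\tau(A)\le2\alpha$.

Now suppose that safety holds and $A$ does not. If $\sigma=\infty$, then (6) gives $g(\theta_t)>c_0$ for all $t$, because $\theta^*$ affects subgroup $s$. Otherwise, (1) gives $g(\theta_t)\ge\nu_sD_s(\theta_\sigma)>0$ for $t\ge\sigma$. The same bound holds for earlier $t$ because $g(\theta_t)$ is nonincreasing. □

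### A.3 Proof of Proposition 1

*Proof.* Fix $\varepsilon\in(0,1/2)$. Let $\mathcal Q\subset\mathbb R^{\mathcal E}$ consist of the vectors whose coordinates are $0$ or $\pm\sqrt{2\ell}(1-\varepsilon)^i$, for integers $i\ge0$ with $(1-\varepsilon)^i\ge1/T$. Then $|\mathcal Q|=(\log T)^{O(1)}$.

For $h\in\mathcal Q$, let $\sigma_h$ be the first round in which both of the following hold:

- $\sum_en_{t,e}h_e^2\le2(1-\varepsilon)^2\ell$;
- the update $v_t$ harms some population under $\tau-h$.

The log-likelihood ratio of $\tau$ against $\tau-h$, for the data preceding round $t$, is
$$X_t=\sum_en_{t,e}\big\{h_e(\widehat\tau_{t,e}-\tau_e)+h_e^2/2\big\}.$$
On $\Omega_T\cap\{\sigma_h\le T\}$, for large $T$,
$$X_{\sigma_h}\le Z\sqrt{2\ell}+(1-\varepsilon)^2\ell\le(1-\varepsilon)\ell.$$
Change measure on each event $\{\sigma_h=t,\ X_t\le(1-\varepsilon)\ell\}$ and sum over $t$. Safety under $\tau-h$ gives
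$$P_\tau(\Omega_T\cap\{\sigma_h\le T\})\le e^{(1-\varepsilon)\ell}\alpha=e^{-\varepsilon\ell}.$$
By a union bound, w.h.p. no $\sigma_h$ is at most $T$.

On that event, fix $t$ and $s$, and put $a=\operatorname{se}_s(v_t;n_t)$. If $a=0$, then $D_s(v_t)=0$. Otherwise $z_e=c_{se}q_e(v_t)/(a\sqrt{n_{t,e}})$ defines a unit vector. Obtain $h\in\mathcal Q$ by rounding each $(1-\varepsilon)\sqrt{2\ell}\,z_e/\sqrt{n_{t,e}}$ toward zero. This $h$ satisfies the first condition above, so $v_t$ is harmless under $\tau-h$.

For large $T$, rounding multiplies each coordinate with $z_e^2\ge\varepsilon/|\mathcal E|$ by at least $1-\varepsilon$. These coordinates carry at least $1-\varepsilon$ of $\sum_ez_e^2$. Hence
$$D_s(v_t)\ge\sum_ec_{se}q_e(v_t)h_e\ge(1-\varepsilon)^3\sqrt{2\ell}\,a.$$
Finally, let $\varepsilon\to0$ sufficiently slowly. □

The same proof applies, with $\theta_t$ in place of $v_t$, to procedures that guarantee only $D_s(\theta_t)\ge0$ for all $s,t$.

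### A.4 Proof of Theorem 2

**Lemma 2 (Cost of one certified step).** *Fix a regular instance and a vector $v$ with $D_s(v)=0$ on $\mathcal B$ and $D_s(v)>0$ on $\mathcal S\setminus\mathcal B$. Let the search set be $v+\mathcal V$. If $v=\theta^*$, it may instead be $\Theta$. On $\Omega_T$, for large $T$ and all $t$, the maximum of $\widehat D_{0,t}$ over certified points of the search set is attained. Every maximizer $\widetilde v$ satisfies*
$$D_0(v)-D_0(\widetilde v)\le(1+o(1))\beta\Psi(v;n_t),\qquad\|\widetilde v-v\|=O(\beta\Psi(v;n_t))=o(1).$$
*The bounds are uniform in $t$ and over compact sets of such pairs $(\tau,v)$.*

*Proof.* Suppress $n_t$ and write $\Psi=\Psi(v)$. For every $h$, we have $\operatorname{se}_s(h)\le C\|h\|/\sqrt{n_0}$. Put $\eta=(\zeta_T+\beta/\sqrt{n_0})^{1/2}=o(1)$ and
$$h'=\beta\sum_{s\in\mathcal B}\{\operatorname{se}_s(v)+\eta\Psi\}h_s.$$
Then $\|h'\|=O(\beta\Psi)=o(1)$, so $v+h'$ lies in the search set. For $s\in\mathcal B$, (3) gives
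$$\widehat D_{s,t}(v+h')-\beta\operatorname{se}_s(v+h')\ge D_s(h')-(\beta+Z)\{\operatorname{se}_s(v)+\operatorname{se}_s(h')\}\ge\beta\Psi\{\eta-O(\eta^2)\}\ge0.$$
For the other $s$, the left side is $D_s(v)-o(1)>0$. Thus $v+h'$ is certified. By (4), $-D_0(h')=(1+O(\eta))\beta\Psi$.

If $v+h$ is any certified point of the search set, every term on the right of (4) is nonnegative. By (3) and (5),
$$-\widehat D_{0,t}(h)=(1+o(1))(-D_0(h))\ge c\|h\|.$$
A maximizer therefore exists. Comparing it with $v+h'$ proves both bounds. □

*Proof of Theorem 2.* Every update is certified and $\mathbf 1^\top\theta_t\le\lambda_t\le1$, so the algorithm is well defined and safe.

Work on $\Omega_T$, and first allow any nondecreasing schedule with $\lambda_0=0$ and $\lambda_t\le1$. Put $N_t=\sum_{i<t}\lambda_i$. Lemma 2 gives $\widetilde\theta_t\to\theta^*$ uniformly in $t$. Hence $\theta_t\ge(1-o(1))\lambda_t\theta^*$ and $n_t\ge(1-o(1))N_tq(\theta^*)$. Also,
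$$g(\theta_t)=W^*(1-\lambda_t)+\sum_{i\le t}(\lambda_i-\lambda_{i-1})g(\widetilde\theta_i).$$
Lemma 2 and (7) now give
$$R_T\le W^*\sum_t(1-\lambda_t)+(1+o(1))\,T\sum_t(\lambda_t-\lambda_{t-1})\min\Big\{1,\frac{\beta\Lambda}{\sqrt{N_t}}\Big\}.\tag{8}$$

For the cubic schedule, $\sum_t(1-\lambda_t)\le3L/4$, and $N_t=t^2(t-1)^2/(4L^3)$ for $t\le L$. Thus
$$\sum_{t=2}^L\frac{\lambda_t-\lambda_{t-1}}{\sqrt{N_t}}=L^{-3/2}\sum_{t=2}^L\Big(6+\frac2{t(t-1)}\Big)\le\frac6{\sqrt L}.\tag{9}$$
The audit estimate is consistent, so $L\sim L^*$. The first update contributes $O(T/L^3)=o(1)$ to the last term of (8). Consequently,
$$R_T\le(1+o(1))\Big(\frac34W^*L^*+\frac{6\Lambda m^{3/2}}{\sqrt{L^*}}\Big)=(1+o(1))\frac94W^*L^*=(C_{\rm cub}+o(1))m.\qquad\square$$

### A.5 Proof of Theorem 3

Call a plan *straight* if it has the form $\lambda(u)\theta^*$.

**Lemma 3 (From trajectories to plans).** *Fix a regular instance and a constant $C_1$. On $\Omega_T$ and the event of Proposition 1, suppose $R_T\le C_1m$. For large $T$ there is a plan $\vartheta$ such that*
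$$\max_{t\le T}\|\theta_t-\vartheta(t/m)\|=o(1),\qquad F_\varepsilon(\vartheta)\le R_T/m+o(1)\quad\text{for each fixed }\varepsilon>0.$$
*If no weight outside $\mathcal J$ ever decreases, the plan can be taken straight. The error terms are uniform over these trajectories.*

*Proof.* Every $D_s(\theta_t)$ is nondecreasing on this event. Choose $t_1\in[m,\sqrt{mT}]$ minimizing $t\,g(\theta_t)$, and put $\gamma=g(\theta_{t_1})$. The sum of $1/t$ over this range tends to infinity, so $t_1\gamma=o(m)$ and $\gamma=o(1)$. By (5), $\|\theta_t-\theta^*\|=O(\gamma)$ for $t\ge t_1$. By (1), $D_s(\theta_t)=O(\gamma)$ for $s\in\mathcal B$ and $t\le t_1$.

We construct $\vartheta_0=0,\vartheta_1,\dots,\vartheta_{t_1}$ with
$$\vartheta_t-\vartheta_{t-1}=\rho v_t+x_t,\qquad1-O(\gamma)\le\rho\le1,\qquad\sum_{t\le t_1}\|x_t\|=O(\gamma).\tag{10}$$
We then set $\vartheta_t=\theta^*$ for $t>t_1$, and $\vartheta(u)=\vartheta_{\lfloor um\rfloor}$.

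*General construction.* Choose a constant $A$ so large that, for each $s\in\mathcal B$, the vector $f_s=A\theta^*-h_s$ is nonnegative and has $D_{s'}(f_s)\ge0$ for all $s'\in\mathcal S\setminus\mathcal B$. Put
$$\vartheta_t=(1-A'\gamma)\Big(\theta_t+\sum_{s\in\mathcal B}D_s(\theta_t)f_s\Big).$$
The binding values of $\vartheta_t$ are zero, and its other values are nondecreasing. Telescoping gives (10).

The vector in parentheses has coordinate sum at most $1+O(\gamma)$, and at $t_1$ it equals $\theta^*+O(\gamma)$. Recall that $D_s(\theta^*)>0$ outside $\mathcal B$. A sufficiently large constant $A'$ therefore ensures both $\vartheta_t\in\Theta$ and $D_s(\vartheta_{t_1})\le D_s(\theta^*)$ for all $s$. So $\vartheta$ is a plan.

*Straight construction.* Put $\vartheta_t=D_0(\theta_t)\theta^*/W^*$ and $\rho=1$. Then $D_0(x_t)=0$. By (4) and linear independence,
$$\|x_t\|\le C\Big(\sum_{s\in\mathcal B}D_s(v_t)+\sum_{j\notin\mathcal J}v_{t,j}\Big),$$
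since all terms on the right are nonnegative. These terms telescope to $O(\gamma)$ by (1).

*Cost.* In both cases, $\|\vartheta_t-\theta_t\|=O(\gamma)$ and $g(\vartheta_t)=\omega(\vartheta_t)$. Since $t_1\gamma=o(m)$, the integral in $F_\varepsilon$ is at most $m^{-1}\sum_{t=1}^{t_1}\omega(\theta_t)+o(1)$. For the same reason, for large $T$,
$$\varepsilon\mathbf 1+\int_0^{t/m}q(\vartheta(u))\,du\ge\bar n_t/m\qquad(t\le t_1).$$
By (10) and Proposition 1, the total jump cost is at most
$$\sqrt m\sum_{t\le t_1}\Psi(v_t;\bar n_t)+O(\gamma/\sqrt\varepsilon)\le(1+o(1))\frac Tm\sum_{s\in\mathcal B}\nu_sD_s(\theta_{t_1})+o(1).$$
Finally, (1) gives
$$R_T\ge\sum_{t=1}^{t_1}\omega(\theta_t)+(T-t_1)\sum_{s\in\mathcal B}\nu_sD_s(\theta_{t_1}),$$
and $t_1=o(T)$. Combining these bounds proves the lemma. □

*Proof of Theorem 3.*

**Lower bound.** Lemma 3 applied to Algorithm 1 gives $C^*\le C_{\rm cub}$. Now apply it to any safe procedure with $C_1=C_{\rm cub}+1$. For each $\varepsilon$, w.h.p. $R_T/m\ge\inf_\vartheta F_\varepsilon(\vartheta)-o(1)$. This proves the lower bound.

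For positivity, let $u$ be the first time at which a plan has $g\le c_0$. By (6), the triangle inequality, and $q_e\le1$,
$$F_1(\vartheta)\ge c_0u+\frac{\Psi(\theta^*;\mathbf 1)}{2\sqrt{1+u}}.$$
The right side is bounded away from zero over $u\ge0$.

**An ideal path.** Fix a regular $\tau$. For a sufficiently small constant $a>0$, the point
$$\bar\theta=\theta^*/2+a\Big(\mathbf 1-\sum_{s\in\mathcal B}D_s(\mathbf 1)h_s\Big)$$
lies in $\Theta$ and has positive coordinates. It has $D_s(\bar\theta)=0$ on $\mathcal B$ and $0<D_s(\bar\theta)<D_s(\theta^*)$ elsewhere.

Fix a small $\delta>0$ and set $\varepsilon=\delta^{3/2}\min_eq_e(\bar\theta)/4$. Choose a plan with $F_\varepsilon\le C^*+\delta$. Let it take the values $\vartheta_0=0,\dots,\vartheta_K=\theta^*$ from times $0=u_0<\dots<u_K$. Define an ideal path $y_t$ in two phases.

1. For $t\le L=\lceil\sqrt\delta\,m\rceil$, put $y_t=\delta(t/L)^3\bar\theta$.
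2. In round $L+1+\lceil u_km\rceil$, for $0\le k\le K$, move to $(1-\delta)\vartheta_k+\{\delta-\delta'(1-k/K)\}\theta^*$.

For small $\delta'>0$, every move has zero gain on $\mathcal B$ and positive gain elsewhere.

**Following the path.** In phase 1, replace $\bar\theta$ in each increment by the certified maximizer in $\bar\theta+\mathcal V$. In phase 2, replace each move $v$ by the certified maximizer in $v+\mathcal V$. Skip an update if no maximizer exists or the result would leave $\Theta$.

The corrections have coordinate sum zero and affect only coordinates in $\mathcal J$, where the ideal path is positive. By Lemma 2, on $\Omega_T$ no update is skipped for large $T$, and $\theta_t\ge(1-o(1))y_t$. The same lemma gives
$$R_T\le\sum_tg(y_t)+(1+o(1))T\beta\sum_t\Psi\Big(y_t-y_{t-1};\ n_0\mathbf 1+\sum_{i<t}q(y_i)\Big).\tag{11}$$

By (9), phase 1 contributes $O(\delta^{1/4})m$ to (11). It also accumulates $\sum_{t\le L}q(y_t)\ge\varepsilon m\mathbf 1$. The move with $k=0$ therefore contributes $O(\delta/\sqrt\varepsilon)m=O(\delta^{1/4})m$.

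As $\delta'\to0$, the remaining gaps and moves tend to $1-\delta$ times those of the plan. The accumulated counts, divided by $m$, are asymptotically at least $1-\delta$ times those in $F_\varepsilon$. For small $\delta'$, these terms contribute at most $(F_\varepsilon+\delta+o(1))m$. In total,
$$R_T\le(C^*+O(\delta^{1/4}))m\quad\text{on }\Omega_T\text{ for large }T.$$

**Nearby instances.** Let $\tau'$ be close to $\tau$, and use primes for its quantities. The map $v\mapsto v-\sum_{s\in\mathcal B}D'_s(v)h'_s$ sends the ideal path to one with the same sign properties under $\tau'$, ending at its oracle. The map leaves every search set $v+\mathcal V$ unchanged. The same procedure therefore satisfies (11) under $\tau'$, with the transformed path.

After division by $m$, the limit of this bound is continuous in $\tau'$. Hence, for every $\eta>0$, some procedure making only certified updates has $R_T\le(C^*(\tau)+\eta)m$ on $\Omega_T$, for all large $T$, uniformly over a ball around $\tau$.

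**A single procedure.** Consider pairs $(U,c)$, where $U$ is an open ball with rational center and radius and $c$ is rational. Keep a pair if some procedure making only certified updates has $R_T\le cm$ on $\Omega_T$, throughout $U$, for all sufficiently large $T$. Enumerate these pairs as $(U_i,c_i)$. Fix one such procedure and a threshold $T_i$ for each.

Let $I_T\to\infty$ so slowly that, for every $i\le I_T$, we have $T\ge T_i$ and $U_i$ has radius greater than $2\beta/\sqrt{n_0}$. Call $i\le I_T$ eligible if the audit estimate lies in the concentric open ball of half the radius. Run an eligible procedure with the smallest $c_i$. If none is eligible, never update.

All updates are certified, so the combined procedure is safe. On $\Omega_T$ the audit error is at most $\beta/\sqrt{n_0}$, so $\tau\in U_i$ for every eligible $i$. For each regular $\tau$ and each $\eta>0$, some fixed $i$ with $c_i\le C^*(\tau)+\eta$ is eventually eligible. This proves the upper bound. □

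### A.6 Proof of Theorem 4

*Proof.* Under either hypothesis, Lemma 3 yields straight plans. For a nondecreasing $\lambda:[0,\infty)\to[0,1]$, put $N(u)=\int_0^u\lambda$ and
$$I_\varepsilon(\lambda)=\int_0^\infty\Big\{W^*(1-\lambda)+\frac{\Lambda\lambda^2}{2(\varepsilon+N)^{3/2}}\Big\}du.$$
Let $q_{\min}$ be the smallest positive coordinate of $q(\theta^*)$. For a straight plan,
$$(\varepsilon+N(u))^{-1/2}=\tfrac12\int_u^\infty\lambda(\varepsilon+N)^{-3/2}.$$
Summing this identity over the jumps and using (7) gives $F_{\varepsilon q_{\min}}(\lambda\theta^*)\ge I_\varepsilon(\lambda)$.

Consider a sequence of straight plans with $\limsup F_\varepsilon\le c$ for every $\varepsilon$. By Helly's selection theorem, each subsequence has a further subsequence converging almost everywhere to a nondecreasing $\lambda$. Fatou's lemma gives $I_\varepsilon(\lambda)\le c$. Monotone convergence then gives $I_0(\lambda)\le c$.

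We now minimize $I_0$. Put $y_1=(\Lambda/(2W^*))^{2/3}$ and $u_0=\inf\{u:\lambda(u)>0\}$. Substituting $y=N(u)$ on $(u_0,\infty)$ gives
$$I_0(\lambda)=W^*u_0+W^*\int_0^\infty\Big\{\frac1\lambda-1+\lambda\Big(\frac{y_1}{y}\Big)^{3/2}\Big\}dy.$$
For each $y$, the integrand has the unique minimizer $\lambda=\min\{1,(y/y_1)^{3/4}\}$ in $(0,1]$. Hence
$$I_0(\lambda)\ge W^*\int_0^{y_1}\{2(y_1/y)^{3/4}-1\}\,dy+W^*\int_{y_1}^\infty(y_1/y)^{3/2}dy=9W^*y_1=C_{\rm cub}.$$
Equality requires $u_0=0$ and $N'=\min\{1,(N/y_1)^{3/4}\}$ almost everywhere. Since $N>0$ on $(0,\infty)$, integration gives
$$\lambda(u)=\min\{1,(u/(4y_1))^3\}.$$
Note that $4y_1m=L^*$.

It follows that no sequence of trajectories covered by Lemma 3 can have $\limsup R_T/m<C_{\rm cub}$. This proves the lower bound.

If $\limsup R_T/m\le C_{\rm cub}$, every subsequential limit of the associated plans is the cubic. The functions are monotone and take values in $[0,1]$, and the limit is continuous and reaches one. The convergence is therefore uniform. Lemma 3 transfers it to $\theta_t$. □

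### A.7 Proof of Theorem 5

*Proof.* **Upper bound.** Put $R=T^{\gamma_K}$ and $a=R^2/T$, so that $a^{2-2^{1-K}}=R$. Run Algorithm 1 with a different schedule: in round $1+(k-1)\lceil R\rceil$, raise $\lambda$ to $a^{2-2^{1-k}}/R$, for $k=1,\dots,K$. The last level is one.

The first term of (8) is $O(R)$, and the first update contributes $O(Ta/R)=O(R)$. At update $k\ge2$ we have $N_t\ge a^{2-2^{2-k}}$, so that update contributes $O(T\beta a/R)=O(\beta R)$. Thus $R_T\le T^{\gamma_K+o(1)}$.

**Lower bound.** Work on $\Omega_T$ and the events of Proposition 1 and Theorem 3, so that $R:=R_T\ge cm$. Put $t_1=\lceil R/c_0\rceil$. If $t_1>T/2$, then $R\ge cT$ and we are done. Otherwise, $g(\theta_{t_1})\le c_0$.

Let $Q(v)$ be the sum of $q_e(v)$ over the pairs whose covariate lies in a binding subgroup. By (6), $Q(\theta_{t_1})\ge Q(\theta^*)/2>0$. Let $\rho_k$ be the largest value of $Q$ reached by the first $k$ updates made up to round $t_1$, with $\rho_0=0$. Set $y_k=n_0+t_1\rho_k$.

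If update $k+1$ occurs in a round $t\le t_1$, the counts of these pairs are at most $2y_k$. By (1) and Proposition 1,
$$R\ge\frac T2\sum_{s\in\mathcal B}\nu_sD_s(v_t)\ge\frac{cT|Q(v_t)|}{\sqrt{y_k}}.$$
With $a=R^2/T$, this gives $y_{k+1}\le y_k+Ca\sqrt{y_k}$. The inequality is trivial if no such update occurs.

Since $n_0\le a^2$ for large $T$, induction gives $y_k\le C_ka^{2-2^{1-k}}n_0^{2^{-k}}$. But $y_K\ge cR$, so
$$R^{3-2^{2-K}}\ge c\,T^{2-2^{1-K}}n_0^{-2^{-K}}.$$
Hence $R\ge T^{\gamma_K-o(1)}$. □

### A.8 Proof of Theorem 6

*Proof.* **Lower bound.** Work on the safety event and the event described after the proof of Proposition 1. Since $n_{t,e}\le n_0+t$, (6) implies
$$g(\theta_t)\le c_0\quad\Longrightarrow\quad\sum_{s\in\mathcal B}\nu_sD_s(\theta_t)\ge c\sqrt{\ell/(n_0+t)}.$$
By (1), $g(\theta_t)\ge\min\{c_0,c\sqrt{\ell/(n_0+t)}\}$ in every round. Summing gives $R:=R_T\ge c\sqrt{T\ell}$.

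Suppose that $R\le m$. Some $t_1\le\lceil R/c_0\rceil\le T/2$ has $g(\theta_{t_1})\le c_0$. Every later round then has $g(\theta_t)\ge c\sqrt{\ell/R}-C\Delta$. If $C\Delta\ge(c/2)\sqrt{\ell/R}$, then $R\ge c'\ell/\Delta^2$. Otherwise $R\ge(cT/4)\sqrt{\ell/R}$, which gives $R\ge c'm$.

**Upper bound.** If $\ell/\Delta^2\ge m$, use Algorithm 1. Otherwise put $L=1+\lfloor A\ell/\Delta^2\rfloor$ for a large instance-dependent constant $A$, and let $\lambda_t=\min\{1,t/L\}$. In round $t$, propose $\lambda_t\widetilde\theta_t$. Accept it if
$$\widehat D_{s,t}(v)-\beta\operatorname{se}_s(v;n_t)\ge-\Delta\qquad\text{for all }s\text{ and all }v=\lambda_t\widetilde\theta_t-\theta_i,\ i<t.$$
Otherwise keep $\theta_{t-1}$. This procedure is $\Delta$-safe by (3).

On $\Omega_T$, suppose that all proposals before round $t$ were accepted. Then $n_i\ge(1-o(1))N_iq(\theta^*)$ for $i\le t$. We have $\lambda_1=1/L$ and $N_i\ge\lambda_i^2L/4$ for $i\ge2$. Hence $\lambda_i\operatorname{se}_s(\theta^*;n_i)=O(L^{-1/2})$ for all $s$ and $i\le t$.

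By Lemma 2, each tested vector equals $(\lambda_t-\lambda_i)\theta^*+O(\beta/\sqrt L)$. Its lower confidence bounds are therefore at least $-O(\beta/\sqrt L)$, which is at least $-\Delta$ for large $A$. By induction, every proposal is accepted.

The first $2L$ rounds cost $O(L)$. Afterwards $N_t\ge t/2$, so round $t$ costs $O(\beta/\sqrt t)$ by Lemma 2 and (7). The total regret is $O(\ell/\Delta^2+\sqrt{T\ell})$. □
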